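\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\Var}{Var}
\newcommand{\I}{\mathcal I}
\newcommand{\A}{\mathcal A}
\newcommand{\V}{\mathcal V}
\newcommand{\ep}{\varepsilon}
\newcommand{\Mh}{\widehat M}

\begin{document}
\title{Exactly Unbiased and Efficient Estimation of the Mean Squared Error of Dual Shrinkage Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Fay-Herriot model with random dispersions and $m$ areas, Tamae and Kubokawa proposed a predictor that shrinks both means and variances, and estimated its mean squared error (MSE) with bias $o(m^{-1})$. The variance of that MSE estimator does not tend to zero. We construct an estimator whose bias is exactly zero for finite $m$ and whose variance is $1+o(1)$ times the Cram\'er-Rao bound. The construction uses determinants built from a Stein operator of the model. The same result is proved for the benchmarked predictor, where the threshold required of the tail index of the dispersions cannot be lowered.
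\end{abstract}

\section{Introduction}

A small area predictor is normally reported together with an estimate of its mean squared error (MSE). Rao and Molina (2015) survey the subject. The model of Fay and Herriot (1979) takes the sampling variances as known. Wang and Fuller (2003) allowed for their estimation, and Maiti, Ren and Sinha (2014) gave them an inverse gamma distribution, which leads to shrinkage of both means and variances. Later work on unknown variances includes Sugasawa, Tamae and Kubokawa (2017), McGovern, Fuglstad and Wakefield (2026) and Zhao and Sugasawa (2026).

\medskip
For the inverse gamma model with $m$ areas, Tamae and Kubokawa (2015), cited below as TK, derived a closed-form approximated empirical Bayes (AEB) predictor. Their main results, Proposition 3.2 and Theorem 4.1, give estimators with bias $o(m^{-1})$ for the MSE of this predictor and of its benchmarked version. The leading term of these estimators is a nonconstant function of the variance statistic of one area. Hence they are not consistent for the unconditional MSE.

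\medskip
The available MSE estimators are of two kinds. The first kind corrects a plug-in estimator by expansion or resampling and is unbiased up to a power of $m^{-1}$; see Prasad and Rao (1990), Das, Jiang and Rao (2004), Hall and Maiti (2006), Hirose and Lahiri (2018) and Jiang and Torabi (2020). The second kind applies the identity of Stein (1981); see Rivest and Belmonte (2000) and Datta, Kubokawa, Molina and Rao (2011) for known variances. These estimators are exactly unbiased, but their variance is of order one.

It is not evident that exact unbiasedness can be combined with efficiency. Portnoy (1977) combined them in full exponential families, under mild conditions. In a generic smooth model, however, Mattner (1996) showed that the sample mean is the best unbiased estimator of its expectation and is still asymptotically inefficient.

\medskip
In this paper we show that both properties can be attained in the random dispersion model. Let $M(\omega)$ be the MSE of the AEB predictor at the parameter $\omega$, and let $J_m$ be the Fisher information of the sample. We construct a statistic $\Mh$ with
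$$
E_\omega[\Mh]=M(\omega),\qquad
\Var_\omega(\Mh)=\{1+o(1)\}\,\nabla M^TJ_m^{-1}\nabla M\asymp m^{-1}.
$$
The first equality is exact for finite $m$. The second says that no unbiased estimator has an asymptotically smaller variance. We are not aware of an earlier MSE estimator with both properties in this model.

\medskip
We obtain the same result for the benchmarked predictor, for which Steorts and Ghosh (2013) had second-order results with known variances. Efficiency then requires the tail parameter $\alpha$ to exceed $4$, and for $2<\alpha<4$ every unbiased estimator has infinite variance. We also determine which model parameters have unbiased estimators.

\medskip
Several of the tools are known. The integration by parts formulas go back to Stein (1981) and Efron and Morris (1976). Wijsman (1958) obtained unbiased estimators of zero from polynomial relations among parameters. Approximating the score by many moment functions is an idea of Chamberlain (1987), and efficiency through Stein operators is studied by Ebner, Fischer, Gaunt, Picker and Swan (2023) and Nagai and Yano (2026). Sample splitting is used as in Schick (1986). Here we find a Stein operator for the model that is affine in all the parameters, prove that its range is dense, and turn it into unbiased estimators of zero.

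\medskip
Section 2 describes the model and the predictor. Section 3 contains the main theorem, and Section 4 treats benchmarking. Section 5 discusses limitations. All proofs are in the Appendix.

\section{Area-level Model and Parameter Estimators}

\subsection{Random dispersion model and the predictor}

We observe independent pairs $(y_j,V_j)$, $j=1,\ldots,m$, where
\begin{equation}
y_j=\xi_j+\sigma_ju_j,\quad u_j\sim N(0,1),\quad \xi_j\sim N(z_j^T\beta,\tau^2),\quad
\frac{V_j}{\sigma_j^2}\sim\chi^2_{n_j},\quad \frac{\gamma}{\sigma_j^2}\sim\chi^2_\alpha ,
\end{equation}
and $u_j$, $\xi_j$, $V_j/\sigma_j^2$ and $\sigma_j^2$ are independent. Put $\phi=(\alpha,\gamma)$, $\theta=(\tau^2,\phi)$ and $\omega=(\beta,\theta)\in\mathbb R^p\times(0,\infty)^3$. We write $e_j=y_j-z_j^T\beta$ and $b_j=1/(1+V_j)$, and $\ave_S$ denotes the average over $j\in S$. The AEB predictor is
\begin{equation}
\hat\xi_i^{AEB}=A_i(\hat\theta)y_i+B_i(\hat\theta)z_i^T\hat\beta,\qquad
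A_j(\theta)=1-B_j(\theta)=\frac{\tau^2(n_j+1+\alpha)}{V_j+\gamma+\tau^2(n_j+1+\alpha)} .
\end{equation}

\subsection{Estimators of the model parameters}

A moment estimate of $\tau^2$ can be negative, so the estimates must be restricted. Fix a compact rectangle $\Theta=\Theta_1\times\Theta_2\subset(0,\infty)\times(0,\infty)^2$ on which $\underline n+\alpha>2$, where $\underline n=\inf_jn_j$. Unbiasedness will hold whether or not the true $\theta$ belongs to $\Theta$.

\medskip
{\bf [1] Estimation of $\alpha$ and $\gamma$.}\ \
Let $\hat\phi$ be a measurable minimizer over $\Theta_2$ of $|F(\phi)|$, where $F(\phi)=\ave\psi_{n_j}(V_j;\phi)$. The unbiased estimating function of TK is
$$
\psi_n(v;\phi)=\Big(\frac v{v+\gamma}-\frac n{n+\alpha},\ \ (n+\alpha)\frac{\alpha v-n\gamma}{v+\gamma}\log(v+\gamma)-2n\Big).
$$
We also allow the logarithmic function $\psi_n=(\ell-\lambda_1,\ \ell^2-\Var(\log\chi^2_n)-\lambda_2)$, where $\ell=\log v-E\log\chi_n^2$ and $\lambda_k=E_\phi[(\log\sigma_1^2)^k]$.

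\medskip
{\bf [2] Estimation of $\tau^2$.}\ \
Let $\hat\tau^2$ be the point of $\Theta_1$ nearest to $\{q-c_0(\hat\phi)\}/c_1(\hat\phi)$, where
$$
q=\ave\frac{(y_j-z_j^T\bar\beta)^2}{V_j+\hat\gamma},\quad
c_0(\phi)=\ave\frac1{n_j+\alpha-2},\quad c_1(\phi)=\ave\frac{\alpha/\gamma}{n_j+\alpha}.
$$
In {\it Version I}, $\bar\beta$ is the ordinary least squares (OLS) estimator, as in TK. The OLS estimator has no variance for $\alpha\le2$ and no fourth moment for $\alpha\le4$. To cover small $\alpha$, we also treat {\it Version II}. There $\bar\beta$ is the least squares estimator with weights $b_j$, and the target area $i$ is omitted from $\bar\beta$, $q$, $c_0$ and $c_1$.

\medskip
{\bf [3] Estimation of $\beta$.}\ \
In both versions $\hat\beta=\tilde\beta(\hat\theta)$, where $\tilde\beta(t)$ is the least squares estimator with weights $A_j(t)$, based on all areas.

\medskip\noindent
{\bf Assumption (A)}

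(A1) The $n_j$ are bounded positive integers, and $p$ is fixed.

(A2) $m^{-1}\sum_{j=1}^mz_jz_j^T$ has a positive definite limit.

(A3) The $z_j$ are bounded.

(A4) For some $c>0$ and all large $m$, $|E_\phi F(\phi')|\ge c|\phi'-\phi|$ for $\phi,\phi'\in\Theta_2$.

\medskip
The first two conditions are those of TK. Condition (A4) says that the estimating equations identify $\phi$, and it is used only for variances. It always holds for the logarithmic function. Indeed, then $E_\phi F(\phi')=\lambda(\phi)-\lambda(\phi')$, and $\lambda$ is a diffeomorphism because $\lambda_2-\lambda_1^2$ is the trigamma function of $\alpha/2$ while $\lambda_1-\log\gamma$ depends on $\alpha$ alone.

Unbiasedness is proved on $\Omega_U$ and efficiency on $\Omega_E$, defined as follows.
\begin{center}
\begin{tabular}{lll}
\hline
 & $\Omega_U$ & $\Omega_E$\\ \hline
Version I & $\alpha>2$ & $\theta\in{\rm int}\,\Theta$,\ \ $\alpha>4$,\ \ $n_i+\alpha>6$\\
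Version II & $\underline n+\alpha>2$ & $\theta\in{\rm int}\,\Theta$,\ \ $\underline n+\alpha>4$\\ \hline
\end{tabular}
\end{center}
The condition $n_i+\alpha>6$ is redundant if $n_i\ge2$. The condition $\underline n+\alpha>4$ is the one stated in TK.

\section{Evaluation of the Prediction Error}

Fix the target area $i$, and relabel the areas so that it comes first. Write $\delta=\hat\xi_i^{AEB}$, $\mu=z_i^T\beta$, $\hat\mu=z_i^T\hat\beta$ and $M(\omega)=E_\omega[(\delta-\xi_i)^2]$.

\subsection{An explicit unbiased estimator}

Take $0<\ep\le1/5$. Divide the first $4\lfloor\ep m\rfloor$ areas into consecutive sets $S_1,\ldots,S_4$ of equal size, and let $S_0$ contain the rest. We use the rank condition

\medskip
(R) In each of $S_0,\ldots,S_3$, the vectors $z_j$ span $\mathbb R^p$.

\medskip\noindent
It holds for large $m$ by (A2). Let $\hat\theta_0,\hat\beta_0$ be the estimators of Section 2.2 computed from $S_0$. Put $\hat\mu_0=z_i^T\hat\beta_0$ and $\delta_0=A_i(\hat\theta_0)y_i+B_i(\hat\theta_0)\hat\mu_0$. We estimate the MSE of $\delta_0$ from $S_1,\ldots,S_4$ and then correct for the difference between $\delta$ and $\delta_0$.

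Two operators are needed. For a function $f$ of the data, define
$$
\I_jf=\frac12\int_0^{V_j}f|_{V_j=s}\,(s/V_j)^{n_j/2-1}\,ds .
$$
Next, let $k\ge0$ be the least integer with $n_j+2k\ge n_i$. Let $\rho$ have the beta distribution with parameters $n_i/2$ and $(n_j+2k-n_i)/2$, with $\rho=1$ if $n_j+2k=n_i$. For a function $h(v)$, define
$$
\mathcal T_jh(v)=\prod_{l=0}^{k-1}\Big(1+\frac{2}{n_j+2l}\,v\frac{d}{dv}\Big)E_\rho[h(\rho v)] .
$$
This operator lets area $j$ stand in for area $i$ when their degrees of freedom differ. For $t\in\Theta$, regard $\I_i\{A_i(t)^2\}$ and $B_i(t)^2$ as functions of $V_i$, and set
$$
P_j(t)=(\mathcal T_j\I_i\{A_i(t)^2\})(V_j),\qquad Q_j(t)=(\mathcal T_j\{B_i(t)^2\})(V_j).
$$

\begin{lem}\label{lem:op}
{\rm (i)} If $E[\sigma_j^2|f|]<\infty$, then $E[\I_jf]=E[\sigma_j^2f]$ and $E[(\I_jf)^2]\le8E[\sigma_j^4f^2]$.

{\rm (ii)} The functions $P_j$, $Q_j$ and each of their $t$-derivatives are bounded, except that for $n_i=1$ the bound for $P_j$ and its derivatives is $C(1+V_j)^{1/2}$. On $\Omega_U$,
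$$
E[P_j(t)]=P(t):=E[\sigma_i^2A_i(t)^2],\qquad E[Q_j(t)]=Q(t):=E[B_i(t)^2].
$$
\end{lem}

Since $i\notin S_0$, the MSE of $\delta_0$ given the data in $S_0$ is
\begin{equation}
P(\hat\theta_0)+Q(\hat\theta_0)\{\tau^2+(\mu-\hat\mu_0)^2\}.\label{risk}
\end{equation}
For $l=1,2$, let $\check\beta_l$ be the least squares estimator on $S_l$ with weights $b_j$. With $\pi_j=b_j/\sum_{l\in S_3}b_l$, put
$$
\check\tau^2=\sum_{j\in S_3}\big\{\pi_j(y_j-z_j^T\check\beta_1)(y_j-z_j^T\check\beta_2)-\I_j\pi_j\big\}.
$$
We estimate (\ref{risk}) by
$$
\widehat R=\ave_{S_4}P_j(\hat\theta_0)+\big\{\ave_{S_4}Q_j(\hat\theta_0)\big\}\big\{\check\tau^2+(z_i^T\check\beta_1-\hat\mu_0)(z_i^T\check\beta_2-\hat\mu_0)\big\}.
$$
Let $D=\delta-\delta_0$ and $\partial_i=\partial/\partial y_i$. Put $D_1=D$ in Version I and $D_1=(y_i-\hat\mu_0)\partial_iD$ in Version II. Our first estimator is
\begin{equation}
\Mh_\ep=\widehat R+\Delta,\qquad \Delta=\delta^2-\delta_0^2-2y_iD_1+2\I_i(\partial_iD).\label{Mep}
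\end{equation}

Below, $K$ is a compact rectangle in $\Omega_E$, and order symbols are uniform over $\omega\in K$. The symbols $O_s$ and $o_s$ refer to the norm $\|\cdot\|_s$ of $L^s$, and $O_{s+}$ means $O_r$ for some $r>s$. A {\it linear term} is a sequence
$$
L_m=\frac1m\sum_{j=1}^mc_{mj}(\theta)^Th_{n_j}(e_j,V_j;\theta).
$$
Here the $c_{mj}$ are nonrandom and, for large $m$, uniformly bounded and equicontinuous on $K$. The $h_n$ are fixed vectors of functions, continuous in $\theta$, with mean zero and of order $O_{2+}(1)$. Let $g=P(\theta)+\tau^2Q(\theta)$, which is the MSE of the predictor with known parameters.

\begin{prp}\label{prp:exp}
Assume {\rm (A1)--(A3)}.

{\rm (i)} Under {\rm (R)}, $E_\omega[\Mh_\ep]=M(\omega)<\infty$ whenever $\alpha>2$. In Version II, for any $a>0$ and all $m\ge m(\ep,a)$, this holds at every $\omega\in\Omega_U$ with $\alpha\ge a$.

{\rm (ii)} Assume also {\rm (A4)}. For all small $\ep$, there is a linear term $L_m$ such that $\widehat R=g+L_m+o_2(m^{-1/2})$. Moreover, $\Delta=O_2(m^{-1/2})$ and
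\begin{equation}
\lim_{\ep\to0}\limsup_{m\to\infty}\sup_K\ mE[\Delta^2]=0.\label{small}
\end{equation}
In particular, $\Var(\Mh_\ep)=O(m^{-1})$.
\end{prp}

\subsection{An efficient unbiased estimator}

Let $s_j$ be the score of $(y_j,V_j)$ for $\omega$, and put $U=\sum_js_j$ and $J_m=E[UU^T]$. The complete data, including all $\xi_j$ and $\sigma_j^2$, form an exponential family with open natural parameter space. Their likelihood ratio is therefore differentiable in $L^2$, and every statistic $X$ with finite variance at $\omega$ satisfies
\begin{equation}
\nabla E_\omega[X]=E_\omega[XU].\label{diff}
\end{equation}
Thus every estimator unbiased for $M$ near $\omega$ has variance at least
$$
CR_m(\omega)=\nabla M^TJ_m^{-1}\nabla M .
$$
The excess is the squared $L^2$ distance of the estimator from the span of $1$ and $U$. We remove it by subtracting an unbiased estimator of zero.

Consider one area and drop its index. A {\it test function} is a pair $f=(u,\chi)$ of the following form. The function $\chi(v)$ is in $C_c^\infty(0,\infty)$. The function $u(y,v)$ is a finite sum of products $\kappa(y)\chi_1(v)$, where $\chi_1\in C_c^\infty(0,\infty)$ and $\kappa$, $y\kappa$, $\kappa'$ are bounded and Lipschitz. With $\V=2\partial/\partial v+(n-2)/v$ and $u_y=\partial u/\partial y$, define
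\begin{equation}
\A_\omega f=(y-z^T\beta)\V u-\tau^2\V u_y-u_y+\V\{(v+\gamma)\chi\}-(n+\alpha)\chi .\label{stein}
\end{equation}
Note that $\A_\omega f$ is affine in $\omega$.

\begin{lem}\label{lem:dense}
For every $\omega$ and every $n\ge1$, the functions $\A_\omega f$ have mean zero and are dense in the mean-zero subspace of $L^2$ under the law of $(y,V)$.
\end{lem}

Let $\Pi$ be the orthogonal projection on the span of the coordinates of $U$. The statistic in the next proposition is the determinant of a matrix of order $p+4$. Given a pilot sample, the rows are independent and their means are all orthogonal to $(1,\omega)$. The mean of the determinant is thus zero at every $\omega$.

\begin{prp}\label{prp:zero}
Assume {\rm (A1)--(A3)}, and let $L_m$ be a linear term on $K$. For every small $\eta>0$, there are bounded statistics $Z_m$ with $E_\omega[Z_m]=0$ for all $m$ and all $\omega\in\mathbb R^p\times(0,\infty)^3$, such that
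$$
\limsup_{m\to\infty}\sup_K\ mE[(L_m-\Pi L_m-Z_m)^2]\le C\eta ,
$$
where $C$ does not depend on $\eta$.
\end{prp}

The final estimator is $\Mh=\Mh_\ep-Z_m$, where $\ep$ and $\eta$ decrease and $K$ increases slowly with $m$. Let $m_0$ be such that (R) holds for $\ep=1/5$ and all $m\ge m_0$. For the model with an intercept only, $m_0=5$.

\begin{thm}\label{thm:main}
Assume {\rm (A)}. For each version, there are statistics $\Mh$ and constants $\alpha_m\le2$ with $\alpha_m\to0$ such that the following hold.

{\rm (i)} For every $m\ge m_0$ and every $\omega\in\Omega_U$ with $\alpha>\alpha_m$,
$$
E_\omega[\Mh]=E_\omega[(\hat\xi_i^{AEB}-\xi_i)^2].
$$

{\rm (ii)} Uniformly on compact subsets of $\Omega_E$,
$$
\Mh-M=\nabla M^TJ_m^{-1}U+o_2(m^{-1/2}),\qquad \frac{\Var(\Mh)}{CR_m}\to1,
$$
and $CR_m=\{1+o(1)\}\nabla g^TJ_m^{-1}\nabla g\asymp m^{-1}$. Also, $(\Mh-M)/\sqrt{CR_m}$ converges in distribution to $N(0,1)$.
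\end{thm}

The restriction $\alpha>\alpha_m$ is void in Version I. Theorem 3.1 of TK gives bias $O(m^{-1})$ for the parameter estimators. The same method shows for which parameters the bias can be removed.

\begin{cor}\label{cor}
Assume {\rm (A1)--(A3)}. Each coordinate of $\beta$, and also $\tau^2$, has an estimator that is exactly unbiased on the set in Theorem {\rm\ref{thm:main}(i)} for Version II, and whose variance is $1+o(1)$ times the Cram\'er-Rao bound on the corresponding $\Omega_E$. For no $m$ and $a$ does $\alpha$ or $\gamma$ have an unbiased estimator on $\{\alpha>a\}$.
\end{cor}

\section{Benchmarked Prediction}

In this section we use Version I. Let $w_j\ge0$ with $\sum_jw_j=1$. The benchmarked predictor of TK, based on Datta, Ghosh, Steorts and Maples (2011), is
$$
\delta_i^{CAB}=\delta+G,\qquad G=\sum_{j=1}^m\bar w_j(y_j-\hat\xi_j^{AEB}),\qquad \bar w_j=\frac{w_iw_j}{\sum_lw_l^2}.
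$$
Denote its MSE by $M^C$. Stein's identity estimates $M^C-M$ by $G^2+2G(\delta-y_i)+2\I_i(\partial_iG)$. The middle term is of order $m^{-1/2}$ and is not a linear term, so we cancel it with a statistic of mean zero. Put
$$
G_0=\sum_{j\in S_0}\bar w_jB_j(\hat\theta_0)(y_j-z_j^T\hat\beta_0)
$$
and $\Mh_\ep^C=\Mh_\ep+\Delta^C$, where
\begin{equation}
\Delta^C=G^2+2G(\delta-y_i)+2\I_i(\partial_iG)+2G_0B_i(\hat\theta_0)(y_i-z_i^T\check\beta_1).\label{DC}
\end{equation}

\begin{thm}\label{thm:bench}
Assume {\rm (A1)--(A3)}.

{\rm (i)} Under {\rm (R)}, $E_\omega[\Mh^C_\ep]=M^C(\omega)<\infty$ for all weights and all $\omega$ with $\alpha>2$.

{\rm (ii)} Assume also {\rm (A4)} and $\max_jw_j=O(m^{-1})$. Then there are statistics $\Mh^C$ for which Theorem {\rm\ref{thm:main}} holds with $\delta_i^{CAB}$ and $M^C$ in place of $\hat\xi_i^{AEB}$ and $M$.

{\rm (iii)} Let $w_i>0$ and let $m$ be large. Then $M^C=\infty$ at $\alpha=2$. Every estimator unbiased for $M^C$ on $\{\alpha>2\}$ has infinite variance whenever $2<\alpha<4$.
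\end{thm}

\section{Concluding Remarks}

For the dual shrinkage predictor, exact unbiasedness of the MSE estimator costs no variance to first order. The explicit estimator (\ref{Mep}) needs only low-dimensional integrals and no bootstrap, and its variance is already $O(m^{-1})$.

The efficient estimator is of more theoretical character, since we give no rate for the choice of $\ep$, $\eta$ and $K$. Its behavior for moderate $m$ has not been studied numerically. The estimators can be negative, although on $\Omega_E$ this has probability $O(m^{-1})$ by Chebyshev's inequality. The endpoint $\alpha=4$ in Theorem \ref{thm:bench} is left open.

\appendix
\section{Appendix}

Below, $C$ and $c$ are positive constants, and $V=(V_1,\ldots,V_m)$. The vector $y_{-j}$ omits $y_j$.

\medskip
{\bf [1] Preliminary bounds.}\ \
On $\Theta$ we have $cb_j\le A_j(t)\le Cb_j$, and each $t$-derivative of $A_j$ is $O(b_j)$. The variables $\sigma_j^2$, $V_j$ and $e_j^2$ have a moment of order $s>0$ exactly when $2s<\alpha$. Put $W_j=1+b_j(e_j^2+\sigma_j^2)$. Given $V_j$, the variable $(V_j+\gamma)/\sigma_j^2$ is $\chi^2_{n_j+\alpha}$, so
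\begin{equation}
E[W_j^s\mid V,y_{-j}]\le C\qquad\text{if }2s<n_j+\alpha.\label{W}
\end{equation}

Let $N_S=1/\lambda_{\min}(\ave_Sb_jz_jz_j^T)$, and let $N$ be its value for all areas. Then $c\le N\le CN_{S_0}$. A least squares projection does not increase the weighted norm. Hence, for weights comparable to $b_j$ and any responses $x_j$, the fitted coefficient $\beta_x$ on $S$ satisfies
\begin{equation}
|\beta_x|^2\le CN_S\ave_Sb_jx_j^2.\label{LS}
\end{equation}
If the $z_j$ in $S$ span $\mathbb R^p$, then $N_S\le C_S\max_S(1+V_j)$, so $E[N_S]<\infty$ for $\alpha>2$.

Call a set of consecutive areas a {\it block} if its size is at least a fixed positive multiple of $m$. By (A2), $\ave_Sz_jz_j^T$ has the same limit on all blocks. By (A3), for large $m$ and any unit vector $x$, a fraction at least $c$ of a block has $(x^Tz_j)^2\ge c$. Apply the arithmetic-geometric mean inequality to these areas and use $b_j\le1$. This gives
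\begin{equation}
N_S\le C\prod_{j\in S}(1+V_j)^{1/(c|S|)}.\label{N}
\end{equation}
By independence, $E[N_S^s]<\infty$ once $c|S|\alpha>2s$. By Jensen's inequality, $N_S=O_s(1)$ for every $s$.

Finally, let $X_j(t)$, $t\in\Theta$, be independent, centered and smooth. Suppose that they and their derivatives of order at most three are bounded in $L^s$, where $s\ge2$. Then
\begin{equation}
\Big\|\sup_{t\in\Theta}\Big|\sum_{j\in S}X_j(t)\Big|\,\Big\|_s\le C|S|^{1/2}.\label{max}
\end{equation}
To see this, bound the supremum by integrals of the derivatives, using the fundamental theorem of calculus in each coordinate. Then apply the Marcinkiewicz-Zygmund inequality under the integrals.

\medskip
{\bf [2] Proof of Lemma \ref{lem:op}.}\ \
(i) Condition on $\sigma_j^2=\sigma^2$ and on all data except $V_j$. The density of $V_j$ is proportional to $v^\nu e^{-v/2\sigma^2}$, where $\nu=n_j/2-1\ge-1/2$. The equality follows from Fubini's theorem. Termwise integration gives $\int_0^vs^\nu e^{s/4\sigma^2}ds\le8\sigma^2v^\nu e^{v/4\sigma^2}$. By the Cauchy-Schwarz inequality,
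$$
(\I_jf)^2\le2\sigma^2v^{-\nu}e^{v/4\sigma^2}\int_0^vf(s)^2s^\nu e^{-s/4\sigma^2}ds .
$$
Integrating against the density proves the inequality.

(ii) Repeated application of $v\,d/dv$ and of $t$-derivatives keeps $A_i^2$ of order $(1+v)^{-2}$ and keeps $B_i^2$ bounded. We have $v(\I_ih)'=\I_i(h+vh')$. Also, $\I_i\{(1+v)^{-2}\}$ is at most $1/2$ for $n_i\ge2$ and at most $Cv^{1/2}$ for $n_i=1$. Since $v\,d/dv$ commutes with the average over $\rho$, the bounds follow.

Let $E_n$ refer to $v\sim\sigma^2\chi^2_n$. Integration by parts gives $E_n[h+(2/n)vh']=E_{n+2}[h]$, and $\rho\chi^2_{n_j+2k}$ is distributed as $\chi^2_{n_i}$. Hence $E_{n_j}[\mathcal T_jh]=E_{n_i}[h]$ for each $\sigma^2$. Average over $\sigma^2$ and use (i). When $n_i=1$, the average exists because $\alpha>1$ on $\Omega_U$.

\medskip
{\bf [3] Proof of Proposition \ref{prp:exp}(i).}\ \
By [1], the hypotheses imply $E[N_{S_l}]<\infty$ for $l\le3$. By (\ref{W}) and (\ref{LS}), the statistics $\hat\beta$, $\hat\beta_0$, $\check\beta_1$, $\check\beta_2$, $\delta$ and $\delta_0$ are then square integrable. Given $V$, the $e_j$ are independent and symmetric, so $E[\check\beta_l]=\beta$. Since $\pi_j\le CN_{S_3}b_j$, the statistic $\check\tau^2$ is integrable. Independence of the sets and Lemma \ref{lem:op} give
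$$
E[\check\tau^2]=\sum_{j\in S_3}E[\pi_j(\tau^2+\sigma_j^2)-\pi_j\sigma_j^2]=\tau^2 .
$$
Thus $\widehat R$ is integrable, and its conditional mean given the data in $S_0$ is (\ref{risk}). It remains to prove that $E[\Delta]=E[\delta^2-\delta_0^2-2\xi_iD]$. Since $\partial_iD_1=\partial_iD$, this follows from Stein's identity and Lemma \ref{lem:op}(i) once we show
\begin{equation}
E[(|y_i|+|\xi_i|)|D_1|+\sigma_i^2|\partial_iD|]<\infty,\qquad E[\xi_i(D-D_1)]=0.\label{need}
\end{equation}

Put $\hat e_j=y_j-z_j^T\hat\beta$, and let a dot denote $\partial/\partial\tau^2$ evaluated at $\hat\theta$. Let $H$ be the leverage of area $i$ in the fit $\hat\beta$, so that $0\le H\le\min(1,CNb_i/m)$. The function $D$ is locally Lipschitz in $y_i$, and almost everywhere
\begin{equation}
\partial_iD=A_i(\hat\theta)-A_i(\hat\theta_0)+B_i(\hat\theta)H+\{\dot A_i\hat e_i+B_i(\hat\theta)z_i^T\dot{\tilde\beta}\}\,\partial_i\hat\tau^2.\label{dD}
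\end{equation}

In Version II, $\partial_i\hat\tau^2=0$. So $D$ is affine in $y_i$, and $|\partial_iD|\le C\min(1,Nb_i)$. The first integrand in (\ref{need}) is therefore at most $C(NW_i+\xi_i^2+\hat\mu_0^2)$, which is integrable. The difference $D-D_1$ is the value of $D$ at $y_i=\hat\mu_0$. It changes sign when all $e_j$ with $j\ne i$ change sign, and this reflection preserves their law given $(V,\xi_i)$. This proves (\ref{need}).

In Version I, $\hat\tau^2$ is a Lipschitz function of $q$ that is constant for $q\ge C_0$, for some constant $C_0$. Also, $\sqrt q$ is $Cm^{-1/2}$-Lipschitz in $y$. On $\{q\le C_0\}$, the minimizing property of $\hat\beta$ gives $\ave b_j\hat e_j^2\le C$. Further, $\dot{\tilde\beta}$ is the least squares coefficient for the responses $\hat e_j\dot A_j/A_j(\hat\theta)$, so (\ref{LS}) applies to it. Hence
\begin{equation}
|\partial_i\hat\tau^2|\le Cm^{-1/2}1_{\{q\le C_0\}},\qquad
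\ave b_j\hat e_j^2\le C\ \text{ and }\ |\dot{\tilde\beta}|\le CN^{1/2}\ \text{ on }\{q\le C_0\}.\label{trunc}
\end{equation}
Therefore $|\partial_iD|\le C_mN_{S_0}$, and $N_{S_0}$ is independent of $\sigma_i^2$. Since $\alpha>2$ and $D_1=D$, (\ref{need}) follows.

\medskip
{\bf [4] Expansions of the parameter estimators.}\ \
Call $X$ {\it negligible} if
$$
\lim_{\ep\to0}\limsup_{m\to\infty}\sup_K\Pr(\sqrt m|X|>x)=0\quad\text{for all }x>0.
$$
If in addition $X=O_{2+}(m^{-1/2})$, with exponent and constant free of $\ep$, then $X$ satisfies (\ref{small}) by uniform integrability.

\begin{lem}\label{lem:est}
Assume {\rm (A)} and let $\ep$ be small. With exponents and constants free of $\ep$,
$$
\hat\beta-\beta=O_{4+}(m^{-1/2}),\qquad W_i(\hat\theta-\theta)=O_{2+}(m^{-1/2}).
$$
Each coordinate of $\hat\beta-\beta$ and $\hat\theta-\theta$ is a linear term plus $o_2(m^{-1/2})$. The same holds for $\hat\beta_0$ and $\hat\theta_0$. The differences $\hat\beta-\hat\beta_0$ and $\hat\theta-\hat\theta_0$ are negligible.
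\end{lem}

{\it Proof.}
We have $|b_je_j|\le W_j^{1/2}=O_{4+}(1)$. So (\ref{N}) and (\ref{max}) give, on any block,
\begin{equation}
\sup_{t\in\Theta}\big\{|\tilde\beta(t)-\beta|+|\nabla_t\tilde\beta(t)|\big\}=O_{4+}(m^{-1/2}).\label{GLS}
\end{equation}
Replacing $\ave A_jz_jz_j^T$ by its mean shows that $\tilde\beta(\theta)-\beta$ is a linear term plus $O_2(m^{-1})$. The same argument applies to the weights $b_j$. The OLS error is $O_{4+}(m^{-1/2})$ when $\alpha>4$. Thus $\bar\beta-\beta=O_{4+}(m^{-1/2})$ in both versions.

Next let $\bar F=E_\phi F$. Each summand of $\bar F$ is Lipschitz and vanishes at $\phi$. Passing to $S_0$ thus changes $\bar F(\phi')$ by at most $C\ep|\phi'-\phi|$, and (A4) persists for small $\ep$. All derivatives of $\psi_n$ are bounded by polynomials in $|\log v|$. By (\ref{max}), $F-\bar F$ and its gradient are uniformly $O_s(m^{-1/2})$ for every $s$. Since $|F(\hat\phi)|\le|F(\phi)|$,
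$$
c|\hat\phi-\phi|\le|\bar F(\hat\phi)|\le2\sup|F-\bar F|=O_s(m^{-1/2}).
$$
By (A4), the Jacobian $\bar F'(\phi)$ has a bounded inverse. The point $\phi^*=\phi-\bar F'(\phi)^{-1}F(\phi)$ lies in $\Theta_2$ with probability tending to one, and $F(\phi^*)=O_p(m^{-1})$. Hence $F(\hat\phi)=O_p(m^{-1})$, and Taylor's formula gives $\hat\phi=\phi^*+O_p(m^{-1})$.

Put $q_0(\gamma')=\ave e_j^2/(V_j+\gamma')$. Expanding the square and using (\ref{max}), we get
$$
|q-q_0(\hat\gamma)|\le C|\bar\beta-\beta|^2+2|\bar\beta-\beta|\sup_{\gamma'}\Big|\ave\frac{z_je_j}{V_j+\gamma'}\Big|=O_{2+}(m^{-1}).
$$
By (\ref{max}), $q_0-Eq_0$ and its derivative are uniformly $O_{2+}(m^{-1/2})$. Also $Eq_0(\gamma)=c_0(\phi)+c_1(\phi)\tau^2$, because $E[\sigma_j^2\mid V_j]=(V_j+\gamma)/(n_j+\alpha-2)$ and $E[\gamma/(V_j+\gamma)]=\alpha/(n_j+\alpha)$. It follows that $\hat\tau^2-\tau^2=O_{2+}(m^{-1/2})$. The truncation is inactive with probability tending to one, so a Taylor expansion in $\hat\phi$ writes $\hat\tau^2-\tau^2$ as a linear term plus $O_p(m^{-1})$. By (\ref{GLS}), $\hat\beta=\tilde\beta(\theta)+O_p(m^{-1})$. Uniform integrability turns all these remainders into $o_2(m^{-1/2})$.

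The coefficients of the linear terms for all areas and for $S_0$ differ by $O(\ep)$ on $S_0$, and by $O(1)$ on at most $4\ep m$ other areas. The difference of the linear terms thus has variance at most $C\ep/m$. This proves negligibility.

It remains to insert the factor $W_i$. For $\hat\theta_0$, and for $\hat\theta$ in Version II, the estimator does not involve $y_i$, so (\ref{W}) applies directly. In Version I, let $\theta^\circ$ be the value of $\hat\theta$ at $e_i=0$. By (\ref{trunc}), $|\hat\theta-\theta^\circ|\le C|e_i|m^{-1/2}$. Hence $\theta^\circ-\theta=O_{2+}(m^{-1/2})$, and (\ref{W}) gives the same order for $W_i(\theta^\circ-\theta)$. Finally, (\ref{W}) and $n_i+\alpha>6$ give
\begin{equation}
W_i|e_i|\le W_i^{3/2}(1+V_i)^{1/2}=O_{2+}(1),\label{We}
\end{equation}
which completes the proof.

\medskip
{\bf [5] Proof of Proposition \ref{prp:exp}(ii).}\ \
First fix $\ep$. Let $\Sigma=\sum_{j\in S_3}b_j$ and $\Sigma_j=\Sigma-b_j$. Whatever the value of $V_j$, the number $1/\Sigma$ lies between $1/(\Sigma_j+1)$ and $1/\Sigma_j$. Therefore
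$$
|\I_j\pi_j-\Sigma^{-1}\I_jb_j|\le\Sigma_j^{-2}\I_jb_j .
$$
As in (\ref{N}), $m/\Sigma_j=O_s(1)$ for all $s$. We have $\I_jb_j\le\log(1+V_j)$ if $n_j\ge2$. If $n_j=1$, then $\I_jb_j\le CV_j^{1/2}$ and $\alpha>3$. In both cases $\I_jb_j=O_{2+}(1)$. The vectors $\check\beta_l-\beta$ and $\sum_j\pi_jz_je_j$ are $O_{4+}(m^{-1/2})$. Hence
\begin{equation}
\check\tau^2-\tau^2=\frac1{E[\Sigma]}\sum_{j\in S_3}\{b_j(e_j^2-\tau^2)-\I_jb_j\}+O_2(m^{-1}),\label{tau}
\end{equation}
and the main part is a linear term. By Lemma \ref{lem:op}(ii) and (\ref{max}), $\ave_{S_4}P_j-P$ and its gradient are uniformly $O_{2+}(m^{-1/2})$. For $Q$, this holds in every $L^s$. These processes are independent of $\hat\theta_0$. Consequently,
\begin{align*}
\widehat R={}&P(\hat\theta_0)+\tau^2Q(\hat\theta_0)+\ave_{S_4}\{P_j(\theta)+\tau^2Q_j(\theta)-g\}\\
&+Q(\theta)(\check\tau^2-\tau^2)+o_2(m^{-1/2}).
\end{align*}
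Expand the first two terms at $\theta$. The Taylor remainder is at most $C\min(|\hat\theta_0-\theta|,|\hat\theta_0-\theta|^2)=o_2(m^{-1/2})$. Lemma \ref{lem:est} and (\ref{tau}) now give the expansion of $\widehat R$.

We turn to $\Delta$. By Lemma \ref{lem:op}(i), it suffices to show that $\delta^2-\delta_0^2$, $y_iD_1$ and $\sigma_i^2\partial_iD$ are negligible and $O_{2+}(m^{-1/2})$, uniformly in $\ep$. We have
$$
D=\{A_i(\hat\theta)-A_i(\hat\theta_0)\}(y_i-\hat\mu_0)+B_i(\hat\theta)(\hat\mu-\hat\mu_0),
$$
so $D$ is negligible. In Version I, the entries of the OLS hat matrix are $O(m^{-1})$, so
\begin{equation}
|\partial_i\hat\tau^2|\le C|\partial_iq|\le Cm^{-1}(|y_i-z_i^T\bar\beta|+\sqrt q)=O_p(m^{-1}).\label{dtau}
\end{equation}
By (\ref{dD}) and (\ref{trunc}), $\partial_iD$ is negligible in both versions. Each of the three quantities is $D$ or $\partial_iD$ times a factor that is $O_p(1)$, so it is negligible.

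For the moments, put $d_\theta=|\hat\theta-\hat\theta_0|\le C$ and $\zeta=|\hat\mu-\mu|+|\hat\mu_0-\mu|=O_{4+}(m^{-1/2})$. Then $|D|\le C(b_i|e_i|d_\theta+\zeta)$ and $|\delta|+|\delta_0|\le C(W_i^{1/2}+\zeta)$. Thus
$$
|\delta^2-\delta_0^2|\le C(W_id_\theta+W_i^{1/2}\zeta+\zeta^2).
$$
In Version II,
$$
|y_iD_1|+\sigma_i^2|\partial_iD|\le C(W_i+W_i^{1/2}\zeta)(d_\theta+N/m).
$$
Both bounds are $O_{2+}(m^{-1/2})$ by Lemma \ref{lem:est} and H\"older's inequality. In Version I,
\begin{align*}
|y_iD_1|&\le C\{W_id_\theta+(1+|e_i|)\zeta\},\\
\sigma_i^2|\partial_iD|&\le CW_i(d_\theta+N/m)+Cm^{-1/2}(W_i|\hat e_i|+\sigma_i^2N^{1/2}).
\end{align*}
Here $e_i=O_{4+}(1)$ and $\sigma_i^2=O_{2+}(1)$ because $\alpha>4$. The residual $\hat e_i$ equals $(1-H)e_i$ minus the fitted value for the responses $e_j1_{\{j\ne i\}}$. By (\ref{LS}),
$$
|\hat e_i|\le|e_i|+C\Big(\frac Nm\sum_{j\ne i}b_je_j^2\Big)^{1/2}.
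$$
So $W_i|\hat e_i|=O_{2+}(1)$ by (\ref{We}) and (\ref{W}). Both bounds for Version I are therefore $O_{2+}(m^{-1/2})$ as well.

\medskip
{\bf [6] Proof of Lemma \ref{lem:dense}.}\ \
The class of test functions is invariant under shifts in $y$, so we take $z^T\beta=0$. Let $\nu=n/2-1$, so that $\V h=2v^{-\nu}\partial(v^\nu h)/\partial v$. Given $\sigma^2$, integration by parts gives $E[\V h]=\sigma^{-2}E[h]$ for $h$ of compact support in $v$, and $E[yu]=(\tau^2+\sigma^2)E[u_y]$. Hence the sum of the first three terms of (\ref{stein}) has mean zero. The marginal density of the variance statistic is $p_V(v)\propto v^\nu(v+\gamma)^{-(n+\alpha)/2}$. The sum of the last two terms is $2\{p_V(v)(v+\gamma)\chi(v)\}'/p_V(v)$, which also has mean zero.

Let $r\in L^2$ be real, with mean zero, and orthogonal to every $\A_\omega f$. We show that $r=0$. Taking $u=0$ shows that $E[r\mid V=v]$ has zero distributional derivative. Hence $E[r\mid V]=0$.

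Put $\varphi_t(y)=\exp({\rm i}ty+\tau^2t^2/2)$ and $\kappa(y)=\int_0^t\varphi_s(y)\,ds$. Then
$$
\kappa'={\rm i}\int_0^ts\varphi_s\,ds,\qquad y\kappa-\tau^2\kappa'=-{\rm i}(\varphi_t-1).
$$
These formulas show that the real and imaginary parts of $\kappa$ are allowed in test functions. For $f=(\kappa\chi_1,0)$,
$$
\A_\omega f=-{\rm i}\Big\{(\varphi_t-1)\V\chi_1+\chi_1\int_0^ts\varphi_s\,ds\Big\}.
$$
Let $p(y,v)$ be the joint density, and set $\Phi_v(t)=v^{-\nu}\int\varphi_t(y)r(y,v)p(y,v)\,dy$. Orthogonality and $E[r\mid V]=0$ give, in the sense of distributions in $v>0$,
$$
2\frac{\partial}{\partial v}\Phi_v=\mathcal K\Phi_v,\qquad(\mathcal K\Phi)(t)=\int_0^ts\Phi(s)\,ds .
$$
Fix $T>0$ and work in $L^2([0,T],t\,dt)$. Since $E|r|<\infty$,
\begin{equation}
\int_0^\infty v^\nu\|\Phi_v\|\,dv<\infty.\label{int}
\end{equation}
The operator $\mathcal K$ is bounded, so $v\mapsto\Phi_v$ agrees almost everywhere with a $C^1$ solution of the equation. Since $t\Phi(t)=(\mathcal K\Phi)'(t)$,
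$$
\frac d{dv}\|\Phi_v\|^2={\rm Re}\,\langle\mathcal K\Phi_v,\Phi_v\rangle=\frac12|(\mathcal K\Phi_v)(T)|^2\ge0 .
$$
Thus $\|\Phi_v\|$ is nondecreasing. As $\nu>-1$, (\ref{int}) forces $\Phi_v=0$. For almost every $v$, the Fourier transform of $r(\cdot,v)p(\cdot,v)$ therefore vanishes for $t\ge0$, and by conjugation for all $t$. Hence $r=0$.

\medskip
{\bf [7] Proof of Proposition \ref{prp:zero}.}\ \
{\it Scores.} Consider the score of one area for its mean and $\theta$. It is a function of $(e_j,V_j;\theta)$, continuous in $\theta$. It is the conditional mean of the complete-data score, so all its moments are bounded on $K$. Its covariance matrix is nonsingular by (\ref{diff}). Indeed, at mean zero, the means of $\sin y$, $\cos y$, $\log V$ and $(\log V)^2$ have a block triangular, nonsingular Jacobian in these four parameters.

The densities are continuous in $\theta$. By Scheff\'e's lemma and uniform integrability, so are all second moments formed from the scores, the $h_n$, and bounded functions continuous in $\theta$. By (A2), $\ave_SE[s_js_j^T]$ is thus equicontinuous, and its eigenvalues lie in a fixed interval $[c,C]$ on every block for large $m$. Since $\Pi L_m=E[L_mU^T]J_m^{-1}U$, the residual is again a linear term:
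\begin{equation}
L_m-\Pi L_m=\frac1m\sum_{j=1}^mr_{0j},\qquad\sum_{j=1}^mE[r_{0j}s_j]=0.\label{res}
\end{equation}
Let $d=p+3$. Take consecutive blocks $\Lambda_*,\Lambda_1,\ldots,\Lambda_d$ of size $\lfloor\eta m\rfloor$, and let $\Lambda_0$ contain the remaining areas. For $l\ge1$ and $j\in\Lambda_l$, let $r_{lj}$ be the $l$th coordinate of $-(\ave_{k\in\Lambda_l}E[s_ks_k^T])^{-1}s_j$.

{\it Test functions.} Each $r_{lj}$ is a combination of finitely many fixed centered functions $h(e_j,V_j;\theta)$, with bounded equicontinuous coefficients. For each such $h$ and each $\theta$, Lemma \ref{lem:dense} gives $f$ with $\|h-\A_{(0,\theta)}f\|_2<\eta$. By continuity, the same $f$ works in a neighborhood of $\theta$. A finite continuous partition of unity then gives a test function that depends continuously on $\theta$ and works on all of $K$. Form the corresponding combinations and shift $y$ by $z_j^T\beta$. This yields test functions $f_{lj}^\omega$ with
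\begin{equation}
\|r_{lj}-\A_\omega f_{lj}^\omega\|_2\le C\eta\qquad(\omega\in K,\ j\in\Lambda_l,\ 0\le l\le d).\label{app}
\end{equation}
For area $j$, write $\A_\omega f=a_j(f)^T(1,\omega^T)^T$, where $a_j(f)\in\mathbb R^{d+1}$ is a statistic. For fixed $\eta$, the maps $\omega\mapsto a_j(f_{lj}^\omega)$ are uniformly bounded and equicontinuous in the supremum norm. This uses (A3) and the Lipschitz conditions on $\kappa$.

{\it The determinant.} Let $\omega^*$ be the Version II estimator with the logarithmic function, computed from $\Lambda_*$ and projected on $K$. For that function (A4) holds on every block. So $\omega^*$ is uniformly consistent by the proof of Lemma \ref{lem:est}. Let $X$ be the square matrix with rows
$$
\ave_{\Lambda_l}a_j(f_{lj}^{\omega^*})^T,\qquad l=0,\ldots,d,
$$
and put $Z_m=\det X$. For the finitely many $m$ at which the construction is undefined, put $Z_m=0$.

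The statistic $Z_m$ is bounded. Given the data in $\Lambda_*$, the rows are independent, so $E[Z_m\mid\Lambda_*]=\det E[X\mid\Lambda_*]$. At any true $\omega$, in $K$ or not, Lemma \ref{lem:dense} gives $E[X\mid\Lambda_*](1,\omega^T)^T=0$. Hence $E_\omega[Z_m]=0$.

{\it Expansion.} Now let $\omega\in K$. Replacing the first column of $X$ by $X(1,\omega^T)^T$ does not change the determinant. Thus
$$
Z_m=\det\begin{pmatrix}x_0&k^T\\x&Y\end{pmatrix}=x_0\det Y-k^T{\rm adj}(Y)\,x,\qquad
x_l=\ave_{\Lambda_l}\A_\omega f_{lj}^{\omega^*},
$$
where $x=(x_1,\ldots,x_d)^T$. Put $\bar x_l=\ave_{\Lambda_l}\A_\omega f_{lj}^\omega$. Given $\Lambda_*$, the summands of $x_l-\bar x_l$ are independent and centered. They are bounded, and their supremum norms tend to zero in probability. So for fixed $\eta$ we have $x_l-\bar x_l=o_4(m^{-1/2})$ and $\bar x_l=O_4(m^{-1/2})$.

Differentiating $E_\omega[\A_\omega f]=0$ with $f$ fixed gives $E[\nabla_\omega\A_\omega f]=-E[s_j\A_\omega f]$. Hence the last $d$ entries of row $l$ are bounded and differ by $o_4(1)$ from the nonrandom vector
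$$
-\ave_{\Lambda_l}E[s_j\A_\omega f_{lj}^\omega]=-\ave_{\Lambda_l}E[s_jr_{lj}]+O(\eta).
$$
For $l\ge1$, this is the $l$th unit vector plus $O(\eta)$. For $l=0$, it is $O(\eta)$ by (\ref{res}), since $\Lambda_0$ omits $O(\eta m)$ areas. Therefore, with $C$ free of $\eta$,
$$
\|Z_m-\bar x_0\|_2\le C\eta\sum_{l=0}^d\|\bar x_l\|_2+o(m^{-1/2}).
$$
By (\ref{app}) and independence, $\|\bar x_l\|_2\le C(\eta m)^{-1/2}$ and $\|\bar x_0-(L_m-\Pi L_m)\|_2\le C(\eta/m)^{1/2}$. The proposition follows.

\medskip
{\bf [8] Proof of Theorem \ref{thm:main}.}\ \
Let $K_1\subset K_2\subset\cdots$ be compact rectangles whose interiors cover $\Omega_E$. For each $l$, first choose $\ep_l$ by (\ref{small}). Then apply Proposition \ref{prp:zero} with a small $\eta_l$ to the linear term of $\widehat R$. In this way $\Mh^{(l)}=\Mh_{\ep_l}-Z_m$ satisfies
$$
\sup_{K_l}\ mE[(\Mh^{(l)}-g-\Pi L_m)^2]\le1/l\qquad(m\ge m_l)
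$$
for some $m_0<m_1<m_2<\cdots$. Enlarge $m_l$ so that Proposition \ref{prp:exp}(i) applies with $\ep_l$ and $a=1/l$. For $m_l\le m<m_{l+1}$ with $l\ge1$, put $\Mh=\Mh^{(l)}$ and $\alpha_m=1/l$. For $m_0\le m<m_1$, put $\Mh=\Mh_{1/5}$ and $\alpha_m=2$. None of these choices involves the true parameter. This proves (i).

By construction, the distance from $\Mh$ to the span of $1$ and $U$ is $o(m^{-1/2})$, locally uniformly. By (i) and (\ref{diff}), the projection of $\Mh$ on this span is $M+\nabla M^TJ_m^{-1}U$. This gives the expansion in (ii), and $\Var(\Mh)=CR_m+o(m^{-1})$.

It remains to evaluate $CR_m$. By Proposition \ref{prp:exp}, $M\to g$ uniformly on $K$. Since $\|U\|_2=O(m^{1/2})$, (\ref{diff}) gives
$$
\nabla M=E[L_mU]+E[\Delta U]+o(1).
$$
The first term is equicontinuous. By (\ref{small}), the upper limit of the second is as small as we please for small $\ep$. Apply the mean value theorem to a difference quotient of $M$. Let $m\to\infty$, then let the step tend to zero, and then let $\ep\to0$. Since $g$ is smooth, we obtain $\nabla M\to\nabla g$ locally uniformly.

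The function $g$ is positive and homogeneous of degree one in $(\tau^2,\gamma)$. By Euler's identity, $\nabla g\ne0$. The eigenvalues of $J_m$ are of order $m$, so $CR_m=\{1+o(1)\}\nabla g^TJ_m^{-1}\nabla g\asymp m^{-1}$. Asymptotic normality follows from Lyapunov's theorem.

\medskip
{\bf [9] Proof of Corollary \ref{cor}.}\ \
By [3], $\check\beta_1$ and $\check\tau^2$ are unbiased. By the first paragraph of the proof of Lemma \ref{lem:est} and by (\ref{tau}), their errors are linear terms plus $o_2(m^{-1/2})$. Neither fact uses (A4). The first two paragraphs of [8] then prove the first claim.

For the second claim, fix $\beta$ and $\tau^2$, and let $\gamma=\alpha\ge\alpha_0>\max(a,0)$. Put $x=(y_j-\xi_j)^2+V_j$ and $s=n_j+1+\alpha$. Up to a factor depending only on $n_j$, the density of $(y_j,V_j)$ given $\xi_j$ is
$$
\frac{\Gamma(s/2)}{\Gamma(\alpha/2)\,\alpha^{(n_j+1)/2}}\,V_j^{n_j/2-1}(1+x/\alpha)^{-s/2}.
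$$
The fraction is bounded in $\alpha\ge\alpha_0$. Also $(1+x/\alpha)^{-s/2}\le(1+x/s)^{-s/2}$, and the right side decreases in $s$. Hence these densities are at most a constant times the density at $\alpha_0$. Any statistic integrable at $\alpha_0$ therefore has a bounded mean as $\alpha=\gamma\to\infty$. It cannot be unbiased for $\alpha$ or for $\gamma$.

\medskip
{\bf [10] Proof of Theorem \ref{thm:bench}.}\ \
Write $G=G(\hat\theta)$, where $G(t)=\sum_j\bar w_jB_j(t)\{e_j-z_j^T(\tilde\beta(t)-\beta)\}$. Define $G_0(t)$ in the same way from $S_0$. We have $|\partial_i\tilde\beta(t)|\le CN/m$ and $\dot G=-\sum_j\bar w_j\{\dot A_j\hat e_j+B_j(\hat\theta)z_j^T\dot{\tilde\beta}\}$. By (\ref{trunc}),
\begin{equation}
|\partial_iG|\le C\big(m\max_j\bar w_j\big)\big(N/m+N^{1/2}|\partial_i\hat\tau^2|\big).\label{dG}
\end{equation}

(i) For $\alpha>2$, the statistics $G$ and $G_0$ are square integrable, and $E[\sigma_i^2|\partial_iG|]\le C_mE[\sigma_i^2]E[N_{S_0}]<\infty$. Now
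$$
(\delta+G-\xi_i)^2-(\delta-\xi_i)^2=G^2+2G(\delta-y_i)+2G(y_i-\xi_i).
$$
By Stein's identity and Lemma \ref{lem:op}(i), the first three terms of (\ref{DC}) have total mean $M^C-M$. The last term has mean zero given $V$ and the data in $S_0$.

(ii) Since $\sum_jw_j^2\ge1/m$, we have $\max_j\bar w_j=O(m^{-1})$. By (\ref{max}) and (\ref{GLS}), $G(t)$, $G_0(t)$ and their gradients are uniformly $O_{4+}(m^{-1/2})$. Hence $G=G(\theta)+O_p(m^{-1})$ and $G_0=G_0(\theta)+O_p(m^{-1})$. The areas outside $S_0$ contribute at most $C(\ep/m)^{1/2}$ to $G(\theta)$ in $L^2$. Together with Lemma \ref{lem:est}, this shows that $G-G_0$ is negligible.

The terms $G^2$ and $G_0B_i(\hat\theta_0)z_i^T(\check\beta_1-\beta)$ are $O_2(m^{-1})$ for fixed $\ep$. The combination
$$
G(\delta-y_i)+G_0B_i(\hat\theta_0)e_i=G_0B_i(\hat\theta_0)e_i-GB_i(\hat\theta)\{e_i-(\hat\mu-\mu)\}
$$
is negligible and $O_{2+}(m^{-1/2})$, uniformly in $\ep$. The same is true of $\sigma_i^2\partial_iG$ by (\ref{dG}), (\ref{trunc}) and (\ref{dtau}). By Lemma \ref{lem:op}(i), $\Delta^C$ is therefore $O_2(m^{-1/2})$ and satisfies (\ref{small}). The proof in [8] now applies with $\Delta+\Delta^C$ in place of $\Delta$.

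(iii) At $\alpha=2$, (\ref{N}) gives $E[N]<\infty$ for large $m$. By (\ref{W}) and (\ref{LS}), every $\hat\xi_j^{AEB}$ is then square integrable. The sum $\sum_j\bar w_jy_j$ is not, because its terms are independent and $E[y_i^2]=\infty$. Hence $M^C=\infty$ at $\alpha=2$. By Fatou's lemma, $M^C\to\infty$ as the tail parameter decreases to $2$ with the other parameters fixed.

Suppose that an unbiased estimator has finite variance at a point with $2<\alpha<4$. For $\alpha'\in[2,\alpha]$, the complete-data likelihood ratio of $\alpha'$ to $\alpha$ is a bounded constant times $\prod_j\sigma_j^{\alpha-\alpha'}$. Its second moment is bounded in $\alpha'$, since $2(\alpha-\alpha')\le2\alpha-4<\alpha$. By the Cauchy-Schwarz inequality, the mean of the estimator stays bounded as $\alpha'\downarrow2$. This is a contradiction.

\end{document}
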